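# WEAK CONVERGENCE AND ADAPTIVE SPECTRAL PEAK ESTIMATION WITH HEAVY-TAILED INNOVATIONS

Claude

*Autonomous unpublished manuscript*

Müller and Prewitt (1992) obtained a Gaussian limit for the smoothed periodogram near a spectral peak, as a process in a bandwidth and a deviation coordinate, for series with summable cumulants of all orders. We add to such a series an independent linear process of the same spectral shape, with i.i.d. innovations $Z$. Either summand may be absent. Apart from a joint summability condition on filter and innovations, the law of $Z$ is arbitrary. At a smooth nondegenerate peak in $(0,\pi)$ the self-normalized process is always tight. It has the Müller–Prewitt limit if and only if $E[Z^2;|Z|\le x^2]\sim E[Z^2;|Z|\le x]$. For tails asymptotic to $cx^{-2}$ the limit is Gaussian with a smaller variance. For tails asymptotic to $cx^{-\alpha}$, $0<\alpha<2$, and smooth even kernels of order $k\le 2\alpha(k+1)+2$, a smaller bandwidth gives a limit built from stable processes and the faster rate $(\log n/n)^{k/(\alpha(k+1)+1)}$ for the peak frequency. A data-dependent bandwidth attains this rate without knowledge of $\alpha$. It remains efficient under finite variance when the leading bias does not vanish.

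*AMS subject classifications.* Primary 62M15, 60F17; secondary 62G20, 62G32.

*Key words and phrases.* Bandwidth choice, infinite variance, kernel estimators, quadratic forms, self-normalization, stable process, tightness.

## 1. Introduction

The dominant frequency of a time series is commonly estimated by maximizing a smoothed periodogram. Müller and Prewitt (1992), henceforth MP, justified data-dependent bandwidths for this purpose by a functional limit theorem for a two-parameter process. Their work builds on Eddy (1980) and Müller (1989), and complements the fixed-bandwidth result of Newton and Pagano (1983). It requires moments of all orders. A maximizer, however, does not depend on the scale of the data and makes sense without any moments. This paper asks how far the theorem extends and what replaces it when it fails.

For finite variance, the theory of spectral estimators has since been refined considerably. Shao and Wu (2007) and Liu and Wu (2010) proved central limit theorems for nonlinear series, the latter under four moments. Kreiss, Leucht and Paparoditis (2024) gave Gaussian approximations that are uniform in the frequency. For linear processes, Giraitis and Koul (2013) treated general weighted sums of periodogram ordinates under four moments. For quadratic forms with negligible diagonal, $2+\delta$ moments suffice [Bhansali, Giraitis and Kokoszka (2007)].

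For infinite variance, Davis and Resnick (1986) found the limits of finitely many sample autocorrelations, and Klüppelberg and Mikosch (1993) proved consistency of the smoothed self-normalized periodogram. The closest functional result is that of Can, Mikosch and Samorodnitsky (2010). It concerns symmetric stable innovations and weight functions that do not depend on $n$, so it does not cover a shrinking bandwidth.

We consider the sum of a series of the MP class and an independent linear process with the same spectral shape. This contains the MP setting for peaks in $(0,\pi)$, as well as ARMA processes with heavy-tailed noise. Some structure of the heavy-tailed part is needed: for bilinear processes, even the sample autocorrelations have random limits [Davis and Resnick (1996)].

Under the assumptions of Section 2, we show that the MP rate and asymptotic mean squared error are upper bounds for every innovation law, and we find the exact condition for the MP limit. This condition is weaker than finite variance. It is stronger than attraction to the normal law, which is the exact condition for Student's statistic [Giné, Götze and Mason (1997)]. For Pareto-type tails of index at most 2 we identify the limit, using smooth even kernels of restricted order when the index is below 2. No symmetry or centering of the innovations is assumed.

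The proofs write the smoothed periodogram as a circulant quadratic form with zero diagonal and zero row sums. Such a form can be bounded by conditioning on the order statistics, and its terms can be truncated without recentering. The permutation calculation goes back to Daniels (1944), and Dufour and Roy (1985) used exchangeability in this way for sample autocorrelations.

Section 2 states the limit theorems. Section 3 applies them to the peak frequency, Section 4 treats bandwidth choice, and Section 5 gives examples. The proofs are collected in Section 6.

## 2. Main result

We observe $X_0,\dots,X_{n-1}$ from
$$X_p=Y_p+\sum_{m\in\mathbb Z}\psi_mZ_{p-m}.\tag{2.1}$$
Let $f$ be a spectral density with $\int_0^{2\pi}f=1$, and assume the following.

**(X1)** $Y$ is strictly stationary with mean zero, all moments and spectral density $v_Yf$. For each $\nu\ge2$,
$$\sum_{m_1,\dots,m_{\nu-1}}(1+|m_1|+\dots+|m_{\nu-1}|)\,|\operatorname{cum}(Y_{m_1},\dots,Y_{m_{\nu-1}},Y_0)|<\infty .$$

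**(X2)** The $Z_p$ are i.i.d. copies of a nondegenerate variable $Z$, independent of $Y$. The function $\Psi(\lambda)=\sum\psi_me^{-im\lambda}$ satisfies $|\Psi|^2=2\pi f$, and
$$\sum_m|\psi_m|\sum_{p=1}^{|m|}(1+|Z_p|)<\infty\quad\text{a.s.}\tag{2.2}$$

One of the two summands in (2.1) may be absent. If it is the first, then $v_Y=0$. If it is the second, we drop (X2) and put $Z=0$. In all cases $f$ is continuously differentiable.

Condition (2.2) holds for every law if the filter is finite. It holds for geometrically decaying filters if $E\log^+|Z|<\infty$, and for filters with $\sum|m\psi_m|<\infty$ if $E|Z|<\infty$.

Fix an integer $k\ge2$ and a compact interval $\Theta\subset(0,\pi)$ with interior point $\theta$. We assume:

**(F1)** $f$ is of class $\mathscr C^{k+1}$ near $\theta$.

**(F2)** $f>0$ on $\Theta$, $\theta$ is the only maximizer of $f$ on $\Theta$, and $f''(\theta)<0$.

**(K1)** $K$ vanishes outside $[-1,1]$ and has a Lipschitz derivative on $\mathbb R$.

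**(K2)** $\int K=1$, $\int x^jK(x)\,dx=0$ for $0<j<k$, and $B_k=(-1)^k\int x^kK(x)\,dx/k!\ne0$.

The endpoint $\theta=\pi$ is excluded because the periodogram is symmetric about it, which changes the covariances. These six conditions are in force throughout.

Let $\lambda_j=2\pi j/n$, $d_X(\lambda)=\sum_{p=0}^{n-1}X_pe^{-ip\lambda}$ and $I(\lambda)=|d_X(\lambda)|^2/(2\pi n)$. For a base bandwidth $b=b_n$, the MP estimator on $\Theta$ is
$$\hat f(\lambda,s)=\frac1{sb}\sum_{j=1}^{n-1}\int_{\lambda_j-\pi/n}^{\lambda_j+\pi/n}K\Big(\frac{\lambda-u}{sb}\Big)du\;I(\lambda_j).$$
With $\gamma_n=b^{-k}$ and the sample variance $\hat c=n^{-1}\sum(X_p-\bar X)^2$, define
$$\zeta_n(s,t)=\frac{\gamma_n^2}{\hat c}\big[\hat f(\theta+t\gamma_n^{-1},s)-\hat f(\theta,s)\big],\qquad(s,t)\in[\sigma_1,\sigma_2]\times[-\tau,\tau].$$
Here $0<\sigma_1<\sigma_2<\infty$ and $\tau>0$ are arbitrary. Ratios with zero denominator are set to zero, and $\Rightarrow$ denotes weak convergence of continuous processes.

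All limits will have the form
$$\zeta^\xi(s,t)=\frac{t^2}2f''(\theta)+ts^kf^{(k+1)}(\theta)B_k+tf(\theta)\xi(s).\tag{2.3}$$
The MP limit corresponds to
$$\xi_0(s)=(2\pi)^{1/2}s^{-2}\int K'(y/s)\,dW(y),$$
where $W$ is a Wiener process. Put $\ell(x)=E[Z^2;|Z|\le x]$.

**THEOREM 2.1.** *Let $b=n^{-1/(2k+3)}$.*

(a) *The sequence $\zeta_n$ is tight. Every limit point has the form $\zeta^\xi$, with*
$$E\xi(s)=0,\qquad E\xi(s)^2\le E\xi_0(s)^2=2\pi s^{-3}\int K'^2 .$$

(b) *$\zeta_n\Rightarrow\zeta^{\xi_0}$ if and only if*
$$EZ^2<\infty\qquad\text{or}\qquad\lim_{x\to\infty}\ell(x^2)/\ell(x)=1.\tag{2.4}$$

When $Z=0$ we have $\hat c\to_p\operatorname{Var}X_0$, and (b) reduces to Theorem 2.1 of MP. The next two theorems describe what happens when (2.4) fails.

**THEOREM 2.2.** *Let $b=n^{-1/(2k+3)}$. Suppose that, for some $\beta>0$ and all $u>0$, $\ell(x^u)/\ell(x)\to u^\beta$ as $x\to\infty$. Then $\zeta_n\Rightarrow\zeta^{\kappa\xi_0}$, where*
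$$\kappa^2=P\Big(U_1+U_2\le\frac{2k+4}{2k+3}\Big)<1$$
*and $U_1,U_2$ are independent with distribution function $u^\beta$ on $[0,1]$.*

For $0<\alpha<2$, let $W_\alpha$ be the Lévy process with $Ee^{izW_\alpha(x)}=e^{-x|z|^\alpha}$. Let $\Lambda$ be the positive $\alpha/2$-stable variable $\sum_m\Gamma_m^{-2/\alpha}$, where the $\Gamma_m$ are the points of a unit Poisson process on $(0,\infty)$ independent of $W_\alpha$. Put
$$\varrho=\alpha(k+1)+1,\qquad\hat K(x)=\int K(y)e^{-ixy}dy,$$
$$c_\alpha=\int_0^\infty(1-\cos y)\,\alpha y^{-\alpha-1}dy,\qquad m_\alpha(\theta)=\lim_{H\to\infty}\frac1H\sum_{h=1}^H|\sin h\theta|^\alpha>0 .$$

**THEOREM 2.3.** *Suppose that $x^\alpha P(|Z|>x)\to c_0\in(0,\infty)$ with $0<\alpha<2$. Let $K$ be even and infinitely differentiable, let $k\le2\varrho$, and take $b=(\log n/n)^{1/\varrho}$. Then*
$$\big(\zeta_n,\ n\hat c/(c_0n)^{2/\alpha}\big)\Rightarrow(\zeta^{\xi_\alpha},\Lambda),$$
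*where $\xi_\alpha$ is a continuous version of*
$$\xi_\alpha(s)=\frac{2\{(1-1/\varrho)\,c_\alpha m_\alpha(\theta)\}^{1/\alpha}}{\Lambda}\int_0^\infty x\hat K(sx)\,dW_\alpha(x).$$

The condition $k\le2\varrho$ is automatic if $k=2$ or $\alpha\ge1/2$. It keeps the discretization bias of $\hat f$, of order $n^{-2}$, below $b^k$.

## 3. Adaptive frequency peak estimation

Let $\hat\theta(s)$ be the smallest maximizer of $\hat f(\cdot,s)$ on $\Theta$. The maximizer of the parabola (2.3) is
$$\eta^\xi(s)=-\{s^kf^{(k+1)}(\theta)B_k+f(\theta)\xi(s)\}/f''(\theta).$$

**THEOREM 3.1.** *In the setting of any of Theorems 2.1–2.3, there is a tight sequence $\xi_n$ in $\mathscr C[\sigma_1,\sigma_2]$ such that, uniformly in $s$ and $t$,*
$$\zeta_n(s,t)=\zeta^{\xi_n}(s,t)+o_p(1),\qquad\gamma_n(\hat\theta(s)-\theta)=\eta^{\xi_n}(s)+o_p(1).\tag{3.1}$$

The proof is in Section 6. Uniformity in $s$ allows random bandwidths.

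**THEOREM 3.2.** *Let $\hat s\to_ps_0\in(0,\infty)$ and $T_n=\gamma_n(\hat\theta(\hat s)-\theta)$.*

(a) *In the setting of Theorem 2.1, $T_n$ is tight, and each of its limit laws has second moment at most*
$$\operatorname{MSE}(s_0)=\frac{s_0^{2k}f^{(k+1)}(\theta)^2B_k^2+2\pi s_0^{-3}f(\theta)^2\int K'^2}{f''(\theta)^2}.$$
*It converges in law to the normal variable $\eta^{\xi_0}(s_0)$ if and only if (2.4) holds.*

(b) *In the settings of Theorems 2.2 and 2.3, $T_n$ converges in law to $\eta^{\kappa\xi_0}(s_0)$ and $\eta^{\xi_\alpha}(s_0)$, respectively.*

PROOF. Choose $\sigma_1<s_0<\sigma_2$. Tightness gives $\xi_n(\hat s)=\xi_n(s_0)+o_p(1)$, so $T_n=\eta^{\xi_n}(s_0)+o_p(1)$. Now apply Theorems 2.1–2.3. The necessity of (2.4) at a single $s_0$ is Lemma 6.7 below. □

Thus finite variance is the least favorable case for the asymptotic mean squared error. In the setting of Theorem 2.3 the limit is nondegenerate, so the faster rate $(\log n/n)^{k/\varrho}$ is the exact rate of this estimator. We make no claim of minimax optimality.

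## 4. Efficient bandwidth choices

In this section assume $f^{(k+1)}(\theta)\ne0$. Then $\operatorname{MSE}(s)$ is minimized by
$$s^*=\Big(\frac{3\pi f(\theta)^2\int K'^2}{kf^{(k+1)}(\theta)^2B_k^2}\Big)^{1/(2k+3)}.\tag{4.1}$$
Following MP, a bandwidth is called *efficient* if it yields the same limit law as $s^*n^{-1/(2k+3)}$.

The plug-in rule of MP needs no moments. Let $\tilde K$ be Lipschitz on $\mathbb R$ and vanish outside $[-1,1]$, with $\int x^j\tilde K=0$ for $0\le j\le k$ and $\int x^{k+1}\tilde K=(-1)^{k+1}(k+1)!$. For a pilot bandwidth $\tilde b$, put
$$\hat f^{(k+1)}(\lambda)=\tilde b^{-k-2}\sum_{j=1}^{n-1}\int_{\lambda_j-\pi/n}^{\lambda_j+\pi/n}\tilde K\Big(\frac{\lambda-u}{\tilde b}\Big)du\;I(\lambda_j).$$
With $b=n^{-1/(2k+3)}$, define $\hat s$ by inserting $\hat f(\hat\theta(1),1)$ and $\hat f^{(k+1)}(\hat\theta(1))$ in (4.1).

**THEOREM 4.1.** *If $\tilde b\to0$ and $n\tilde b^{2k+3}\to\infty$, then $\hat s\to_ps^*$ for every law of $Z$ allowed by (X2).*

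The proof is in Section 6. To obtain the faster rate as well, we estimate $\alpha$ from the growth of the sample variance, as in Meerschaert and Scheffler (1998). Put $\hat\alpha=2\log n/\log(n\hat c)$ and
$$\hat b=\begin{cases}\hat s\,n^{-1/(2k+3)},&\hat c\le\log n,\\(\log n/n)^{1/(\hat\alpha(k+1)+1)},&\hat c>\log n.\end{cases}$$
Let $\hat\theta$ be the peak estimator with bandwidth $\hat b$.

**THEOREM 4.2.** *Let $\tilde b$ be as in Theorem 4.1. If $EZ^2<\infty$, then $\hat b$ is efficient. Under the assumptions of Theorem 2.3,*
$$(n/\log n)^{k/\varrho}(\hat\theta-\theta)\to_{\mathscr D}\eta^{\xi_\alpha}(s_\infty),\qquad s_\infty=(c_0^{2/\alpha}\Lambda)^{-(k+1)\alpha^2/(2\varrho^2)}.$$

PROOF. If $EZ^2<\infty$, then $\hat c=O_p(1)$, and Theorems 4.1 and 3.2 apply.

In the second case $E_n=\log(n^{1-2/\alpha}\hat c)$ converges in law to $\log(c_0^{2/\alpha}\Lambda)$, jointly with $\xi_n$. Hence $P(\hat c>\log n)\to1$ and
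$$\hat\alpha=\alpha-\frac{\alpha^2E_n}{2\log n}+O_p(\log^{-2}n).$$
It follows that $\log(\hat b/b)=-(k+1)\alpha^2E_n/(2\varrho^2)+o_p(1)$. The ratio $\hat b/b$ therefore lies in a fixed compact subinterval of $(0,\infty)$ with probability arbitrarily close to one. Now (3.1) and the continuous mapping theorem give the result. □

## 5. Examples

Take $k=2$, a smooth even kernel, and the autoregression $X_p=X_{p-1}-0.6X_{p-2}+Z_p$, which is Model II of MP. For Student innovations with $\alpha$ degrees of freedom, the theorems give the following.

| $\alpha$ | Base bandwidth | Order of $\hat\theta(s)-\theta$ | Limit |
|---|---|---|---|
| $\alpha>2$ | $n^{-1/7}$ | $n^{-2/7}$ | the MP normal law |
| $\alpha=2$ | $n^{-1/7}$ | $n^{-2/7}$ | normal, variance multiplied by $31/49$ |
| $\alpha<2$ | $(\log n/n)^{1/(3\alpha+1)}$ | $(\log n/n)^{2/(3\alpha+1)}$ | $\eta^{\xi_\alpha}(s)$ |

The middle row is Theorem 2.2 with $\beta=1$. These innovations are attracted to the normal law, yet the MP limit fails. For Cauchy innovations the rate is $(\log n/n)^{1/2}$.

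If $P(|Z|>x)\sim1/(x^2\log x)$, the variance is infinite but $\ell(x)\sim2\log\log x$, so the MP limit holds. If $P(|Z|>x)\sim(\log x)^{-2}$, no moment of positive order exists, and still $\hat\theta(s)-\theta=O_p(n^{-2/7})$ at the bandwidth $sn^{-1/7}$.

## 6. Auxiliary results and proofs

The setting of Theorems 2.1 and 2.2 is called the *standard case*, and that of Theorem 2.3 the *stable case*. In the latter we rescale $X$ so that $c_0=1$. Constants $C,c>0$ do not depend on $n$, and $|\cdot|_1,|\cdot|_2$ are sequence norms.

In quadratic forms, time indices and lags are taken modulo $n$, with $|h|\le n/2$. Let $\mathscr S$ be the $\sigma$-field generated by the order statistics of $Z_0,\dots,Z_{n-1}$. Put
$$R_n=\sum Z_p^2,\qquad S_n=\sum(Z_p-\bar Z)^2,\qquad V_n=\tfrac12\sum(Z_p-Z_{p+1})^2,$$
$$v_n=v_Y+V_n/n,\qquad\bar v_n=v_Y+S_n/n .$$
Almost surely $\bar v_n\to v_Y+\operatorname{Var}Z\in(0,\infty]$.

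Call a real sequence $a=(a_h)_{h\bmod n}$ *admissible* if it is even, $a_0=0$ and $\sum a_h=0$. For a symmetric function $\Phi$, put
$$Q_\Phi(a)=\sum_{p\ne q}a_{p-q}\Phi(Z_p,Z_q),$$
and write $Q(a)$ when $\Phi(z,z')=zz'$. Adding $\phi(z)+\phi(z')$ to $\Phi$ does not change $Q_\Phi(a)$. In particular, $Q(a)$ is invariant under shifts of $Z$.

**LEMMA 6.1.** *Let $n\ge4$, let $a$ be admissible, let $(\Phi_{pq})$ be a fixed symmetric array, and let $\varpi$ be a uniform random permutation. Then $T=\sum_{p\ne q}a_{p-q}\Phi_{\varpi(p)\varpi(q)}$ satisfies*
$$ET=0,\qquad ET^2\le\frac{2|a|_2^2}{n-3}\sum_{p\ne q}\Phi_{pq}^2 .$$
*Consequently,*
$$E[Q(a)^2\mid\mathscr S]\le\frac{2|a|_2^2S_n^2}{n-3},\qquad EQ_\Phi(a)^2\le Cn|a|_2^2\,E\Phi(Z_0,Z_1)^2 .\tag{6.1}$$

PROOF. The mean vanishes because $\sum a_h=0$. Subtract from the off-diagonal array its orthogonal projection on the arrays $\phi_p+\phi_q$. This leaves $T$ unchanged, does not increase $\|\Phi\|^2=\sum_{p\ne q}\Phi_{pq}^2$, and makes all row sums zero.

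Write $(n)_j$ for the falling factorial. For two index pairs with two, one or no common elements, the expected product of the permuted entries is $\|\Phi\|^2$ times $1/(n)_2$, $-1/(n)_3$ or $2/(n)_4$, respectively. The corresponding sums of products of coefficients are $n|a|_2^2$ times $2$, $-4$ and $2$. Adding these gives $ET^2=2|a|_2^2\|\Phi\|^2/(n-3)$.

For (6.1), condition on $\mathscr S$, using the centered values $Z_p-\bar Z$ for the first bound. □

For real weights $w_1,\dots,w_{n-1}$, put $\hat w_h=\sum_jw_j\cos h\lambda_j$ and
$$a[w]_h=\hat w_h+\tfrac12\hat w_0\,1(|h|=1)\quad(h\ne0),\qquad a[w]_0=0 .$$
Since $\sum_h\hat w_h=0$, the sequence $a[w]$ is admissible. Parseval's identity gives $|a[w]|_2^2\le Cn|w|_2^2$. Expanding $|d_Z|^2$ and using $V_n=R_n-\sum Z_pZ_{p+1}$, we obtain
$$\sum_jw_j\{|d_Z(\lambda_j)|^2-V_n\}=Q(a[w]).\tag{6.2}$$

We also need standard facts about a process $U$ that satisfies the cumulant condition in (X1) and has mean zero and spectral density $f_U$. Uniformly in $j,j'$ and in subsets $\mathscr J$ of $\{1,\dots,n-1\}$,
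$$\begin{gathered}EI_U(\lambda_j)=f_U(\lambda_j)+O(n^{-1}),\\\operatorname{cov}(I_U(\lambda_j),I_U(\lambda_{j'}))=f_U(\lambda_j)^2\{1(j=j')+1(j+j'=n)\}+O(n^{-1}),\\\sum_{j_1,\dots,j_\nu\in\mathscr J}|\operatorname{cum}(I_U(\lambda_{j_1}),\dots,I_U(\lambda_{j_\nu}))|=O(|\mathscr J|).\end{gathered}\tag{6.3}$$
See Brillinger (1981), Theorems 5.2.2 and 5.2.4, and MP, (6.10)–(6.13). All three follow from Brillinger's Theorems 2.3.2 and 4.3.2, with constants depending only on the cumulant sums of $U$.

**LEMMA 6.2.** *For nonrandom weights $w$, let $N(w)=\sum_jw_j\{I(\lambda_j)-v_nf(\lambda_j)\}$. Then $N=N_1+N_2+N_3+N_4$, where*
$$N_1=n^{-1}Q(a[wf]),\qquad N_2=\sum_jw_j\{I_Y(\lambda_j)-v_Yf(\lambda_j)\},$$
$$N_3=(\pi n)^{-1}\sum_jw_j\operatorname{Re}\{d_Y\overline{\Psi d_Z}\}(\lambda_j),$$
*and $wf=(w_jf(\lambda_j))_j$. There is a tight sequence $e_n$, not depending on $w$, such that for every $A$,*
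$$E[N_1^2\mid\mathscr S]\le C(S_n/n)^2|w|_2^2,\qquad EN_2^2\le C|w|_2^2,\qquad E[N_3^2\mid\mathscr S]\le C(S_n/n)|w|_2^2,$$
$$E[N_4^2\,1(e_n\le A)\mid\mathscr S]\le C_A(1+S_n/n)|w|_1^2/n\le C_A(1+S_n/n)|w|_2^2 .$$
*Moreover, $v_n/\bar v_n\to_p1$ and $\hat c/v_n\to_p1$.*

PROOF. We use the usual decomposition of the Fourier transform of a linear process [Brockwell and Davis (1991), Section 10.3]. The term with coefficient $\psi_m$ involves $Z_{-m},\dots,Z_{n-1-m}$ in place of $Z_0,\dots,Z_{n-1}$. Thus $|d_X-d_Y-\Psi d_Z|\le e_n$ at all frequencies, where $e_n$ is a sum of four variables, each stochastically dominated by the series in (2.2).

Expanding the square and applying (6.2) gives the decomposition, with
$$|N_4|\le Cn^{-1}\sum_j|w_j|\,e_n\big(e_n+|d_Y(\lambda_j)|+|d_Z(\lambda_j)|\big).$$
We have $E|d_Y|^2\le Cn$. By exchangeability and Parseval's identity, $E[|d_Z(\lambda_j)|^2\mid\mathscr S]=nS_n/(n-1)$. This gives the bound for $N_4$.

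Given the innovations, $N_3$ is linear in $Y$, and its squared coefficients sum to at most $Cn^{-1}\sum w_j^2|d_Z(\lambda_j)|^2$. Since $f$ is bounded, the bound for $N_3$ follows. The bounds for $N_1$ and $N_2$ follow from (6.1) and (6.3).

Taking $w_j=1/(n-1)$ in (6.2) gives $V_n=S_n(1+O_p(n^{-1/2}))$. Taking $w_j=2\pi/n$ gives $\hat c=v_n(1+o(1))+N(w)$, with $N(w)=O_p(\bar v_nn^{-1/2})$. □

Next we localize in the lag domain. For $l\ge0$ let $H_l=\{h:0<|h|\le2^l/b\}$. For admissible $a$, let $a^l$ vanish outside $H_l$, and on $H_l$ let it equal $a$ minus the average of $a$ over $H_l$. Then $a^l$ is admissible. Put $a^{-1}=0$.

In the stable case put
$$A_n=n^{1/\alpha},\qquad M_n=A_n^2b^{k+1}=(n\log n/b)^{1/\alpha}.$$
The stable limit theorem gives $R_n/A_n^2\to_{\mathscr D}\Lambda$. Also $\sum|Z_p|=O_p(n^{\max(1,1/\alpha)}\log n)$, so $n\bar Z^2=o_p(A_n^2)$ and $S_n/R_n\to_p1$.

Conditioning on $Z_0$ shows that $P(|Z_0Z_1|>y)\le Cy^{-\alpha}\log(2+y)$. Hence, for all $x>0$,
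$$\begin{aligned}\frac nbP(|Z_0Z_1|>xM_n)&\le Cx^{-\alpha}\log(2+x),\\\frac nbE[Z_0^2Z_1^2;|Z_0Z_1|\le xM_n]&\le CM_n^2x^{2-\alpha}\log(2+x).\end{aligned}\tag{6.4}$$

**LEMMA 6.3.** *In the stable case let $r=\lceil4/\alpha\rceil+2$. For each $\varepsilon>0$ there are events $\Omega_n$ with $P(\Omega_n)\ge1-\varepsilon$ such that, for all admissible $a$ with $|a_h|\le(1+b|h|)^{-r}$ and all $l\ge-1$,*
$$E[Q(a-a^l)^2;\Omega_n]\le C_\varepsilon4^{-l}M_n^2 .$$

PROOF. The sum of $a$ over $H_l$ is minus its sum over the remaining lags. Its average over $H_l$ is therefore $O(2^{-lr})$. So $a^l-a^{l-1}$ is admissible, supported in $H_l$, and bounded by $C2^{-lr}$.

For $A\ge1$ let $y_l=A2^{4l/\alpha}M_n$. Let $\Omega_n$ be the event that $|Z_pZ_{p+h}|\le y_l$ for all $p$, all $l\ge0$ and all $h\in H_l$. By (6.4),
$$P(\Omega_n^c)\le C\sum_l2^l(A2^{4l/\alpha})^{-\alpha/2}\le CA^{-\alpha/2},$$
which is at most $\varepsilon$ for large $A$.

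On $\Omega_n$, the products in $Q(a^l-a^{l-1})$ may be truncated at $y_l$. By (6.1) and (6.4),
$$E[Q(a^l-a^{l-1})^2;\Omega_n]\le C2^{l(1-2r)}y_l^2\le CA^22^{-3l}M_n^2 .$$
Sum these bounds by Minkowski's inequality. □

We now localize in frequency. For $\mu\in\Theta$ and $g$ with compact support, put
$$\delta=\frac{2\pi}{nb},\qquad x_j=\frac{\lambda_j-\mu}b,\qquad J_j=\frac{I(\lambda_j)}{v_nf(\lambda_j)},\qquad G_\mu(g)=\delta\sum_jg(x_j)(J_j-1).$$
Thus $G_\mu(g)=N(w)/v_n$ with $w_j=\delta g(x_j)/f(\lambda_j)$, and $|w|_2^2\le C\delta\sup g^2$.

Write $a[g]$ for $a[wf]$. Summation by parts $r$ times gives
$$|a[g]_h|\le C\|g\|_{\mathscr C^r}(1+b|h|)^{-r}.\tag{6.5}$$
For $r=1$, the Lipschitz norm suffices.

For $g$ supported in $[-L,L]$, let $\hat g_m$ be its Fourier coefficients on $[-2L,2L]$, and put $\|g\|_{(q)}^2=\sum(1+|m|)^{2q}|\hat g_m|^2$.

**LEMMA 6.4.** *Fix $L$, and consider either of the following situations.*

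(i) *The law of $Z$ is any law allowed by (X2), $b\to0$, $nb\to\infty$, $\rho_n=(nb)^{-1/2}$ and $r=0$.*

(ii) *The stable case holds, $\rho_n=b^{k+1}$, and $r$ is as in Lemma 6.3.*

*Then there are random variables $\Xi_n(\mu)$ such that*
$$|G_\mu(g)|\le\rho_n\Xi_n(\mu)\|g\|_{(r+3/4)}$$
*for all continuous $g$ supported in $[-L,L]$. For nonrandom finite sets $\mathscr M_n\subset\Theta$, they satisfy $\max_{\mathscr M_n}\Xi_n=O_p(|\mathscr M_n|^{1/2})$.*

PROOF. We first find events $\Omega_n$, of probability arbitrarily close to one for large $n$, such that
$$E[|G_\mu(g)|^2;\Omega_n]\le C\rho_n^2\|g\|_{\mathscr C^r}^2\tag{6.6}$$
for all $\mu$ and all $g$ supported in $[-2L,2L]$.

In (i), take $\Omega_n=\{e_n\le A,\ v_n\ge\bar v_n/2\ge c\}$ and use Lemma 6.2.

In (ii), intersect this event with $\{S_n\ge cA_n^2\}$ and with the event of Lemma 6.3. By (6.5) and Lemma 6.3 with $l=-1$, the contribution of $N_1$ is at most $C\|g\|_{\mathscr C^r}^2M_n^2/A_n^4$, and $M_n/A_n^2=\rho_n$. By Lemma 6.2, the other terms contribute at most $C\|g\|_{\mathscr C^r}^2n\delta/A_n^2$. Here
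$$n\delta/A_n^2=2\pi n^{-2/\alpha}/b=o(b^{2k+2}),\tag{6.7}$$
because $b^{k+1}=n^{-1/\alpha}(\log n/b)^{1/\alpha}$ and $\alpha<2$. This proves (6.6).

Let $\chi\ge0$ be smooth, equal to 1 on $[-L,L]$ and supported in $[-2L,2L]$. Put $\chi_m(x)=\chi(x)e^{i\pi mx/(2L)}$ and
$$\Xi_n(\mu)^2=\rho_n^{-2}\sum_m(1+|m|)^{-2r-3/2}|G_\mu(\chi_m)|^2 .$$
By (6.6), $E[\Xi_n(\mu)^2;\Omega_n]\le C$, which gives the bound on the maximum. If $\|g\|_{(r+3/4)}<\infty$, then $g=\sum\hat g_m\chi_m$ uniformly, and the Cauchy–Schwarz inequality completes the proof. □

In both the standard and the stable case, $\rho_n=b^{k+1}$. Put $K_s(x)=s^{-1}K(x/s)$, and let $\bar K_s$ be the convolution of $K_s$ with the uniform density on $[-\delta/2,\delta/2]$. For bounded $x$ and large $n$,
$$\hat f(\mu+bx,s)=\delta\sum_j\bar K_s(x-x_j)I(\lambda_j),\qquad\delta\sum_j\bar K_s(x-x_j)=1.\tag{6.8}$$
Define
$$\xi_n(s,x)=b^{-k-1}G_\theta(K_s'(x-\cdot)),\qquad\xi_n(s)=\xi_n(s,0).$$
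Let $P_\theta(y)$ be the Taylor polynomial of degree $k+1$ of $f(\theta+y)$ at $y=0$.

**LEMMA 6.5.** *In both cases, for each fixed $L_0$, the processes $\xi_n(s,x)$ are tight in $\mathscr C([\sigma_1,\sigma_2]\times[-L_0,L_0])$. Uniformly on this rectangle,*
$$\frac{\gamma_n}{v_n}\hat f'(\theta+bx,s)=\gamma_nP_\theta'(bx)+s^kf^{(k+1)}(\theta)B_k+f(\theta)\xi_n(s,x)+o_p(1).\tag{6.9}$$

PROOF. The functions $K_s'(x-\cdot)$ are bounded in $\|\cdot\|_{(r+1)}$ and are Lipschitz in $(s,x)$ for the $L^2$ norm. By interpolation they are Hölder continuous in $(s,x)$ for $\|\cdot\|_{(r+3/4)}$. Lemma 6.4 now gives tightness.

The left side of (6.9) equals
$$b^{-k-1}\delta\sum_j\bar K_s'(x-x_j)f(\theta+bx_j)J_j .$$
We have $J_j\ge0$, and $\delta\sum\chi(x_j)J_j=O_p(1)$ by Lemma 6.4. Replacing $f(\theta+\cdot)$ by $P_\theta$ therefore changes this expression by $o_p(1)$. With $g(y)=\bar K_s'(x-y)P_\theta(by)$, what remains is
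$$b^{-k-1}\delta\sum_jg(x_j)+b^{-k-1}G_\theta(g).$$
The difference $g-f(\theta)K_s'(x-\cdot)$ tends to zero uniformly and is bounded in $\|\cdot\|_{(r+1)}$. By interpolation and Lemma 6.4, the second term is $f(\theta)\xi_n(s,x)+o_p(1)$.

The Riemann sum $\delta\sum g(x_j)$ differs from $\int g$ by $o(b^{k+1})$. In the standard case the error is $O(\delta)=O(b^{2k+2})$. In the stable case Poisson summation bounds it by $O(\delta^q)$ for every $q$, and $\delta\le n^{-c}$.

Finally, integration by parts and (K2) give
$$\int g=b\int\bar K_s(y)P_\theta'(b(x-y))\,dy=b\{P_\theta'(bx)+(sb)^kf^{(k+1)}(\theta)B_k+O(n^{-2})\}.$$
The last error comes from averaging $P_\theta'$ over a symmetric interval of length $2\pi/n$. In both cases $n^{-2}=o(b^k)$. □

It remains to find the finite-dimensional limits. Fix real $c_i$ and positive $s_i$, and put
$$g=\sum_ic_iK_{s_i}'(-\,\cdot),\qquad a=a[g]\ \text{ at }\mu=\theta,\qquad D_n=\sum_ic_i\xi_n(s_i)=b^{-k-1}G_\theta(g).$$
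Then $\int g=0$, and we may assume $\int g^2>0$. Since the weights are supported in $(0,\pi)$, Parseval's identity gives
$$|a|_2^2\sim(\pi/b)\int g^2 .\tag{6.10}$$

If $EZ^2=\infty$, then $S_n/n\to\infty$. Lemma 6.2, together with (6.7) and Lemma 6.3 in the stable case, yields
$$D_n=D_n^*+o_p(1),\qquad D_n^*=b^{-k-1}Q(a)/S_n .\tag{6.11}$$
In the standard case, Lemma 6.1 and (6.10) give
$$ED_n^*=0,\qquad\limsup E(D_n^*)^2\le2\pi\int g^2 .\tag{6.12}$$

We shall use the following classical facts [O'Brien (1980); Bingham, Goldie and Teugels (1987), Sections 8.8 and 8.15]. For nondegenerate $Z$, the ratio $\max_pZ_p^2/R_n$ tends to zero in probability if and only if $\ell$ is slowly varying. In that case
$$P(|Z|>x)\le x^{-2+o(1)},\qquad R_n/\Delta_n\to_p1,\qquad\Delta_n\sim n\ell(\Delta_n^{1/2})=n^{1+o(1)}\tag{6.13}$$
for suitable constants $\Delta_n$. In particular, $E|Z|<\infty$.

**LEMMA 6.6.** *In the standard case, (2.4) implies $D_n\to_{\mathscr D}\mathscr N(0,2\pi\int g^2)$.*

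PROOF. Let $\Gamma=b^{-1/5}$, $Z_p^\circ=Z_p1(|Z_p|\le\Gamma)$ and $\omega_n=v_Y+\operatorname{Var}Z_0^\circ$. A superscript $\circ$ marks quantities formed with the innovations $Z_p^\circ-EZ_p^\circ$, except that $R_n^\circ=\sum(Z_p^\circ)^2$.

Under (2.4), $E|Z|<\infty$, so $\max|Z_p|\le n$ with probability tending to one. Also $\omega_n\ge c$ and $\ell(\Gamma)\le C\omega_n$ for large $n$. Since $\Gamma$ is a power of $n$, (2.4) gives $\ell(n)-\ell(\Gamma)=o(\omega_n)$. Hence
$$\sum(Z_p-Z_p^\circ)^2=R_n-R_n^\circ=o_p(n\omega_n),\qquad R_n^\circ=O_p(n\omega_n).$$
Chebyshev's inequality gives $S_n^\circ/n-\operatorname{Var}Z_0^\circ=O_p(\Gamma^2n^{-1/2})=o_p(1)$. It follows that $v_n/\omega_n\to_p1$ and $v_n^\circ=O_p(\omega_n)$.

Take $w_j=\delta g(x_j)/f(\lambda_j)$ and compare the decompositions of $N(w)$ and $N^\circ(w)$ term by term.

- To $N_1-N_1^\circ$ apply Lemma 6.1 with the array $Z_pZ_q-Z_p^\circ Z_q^\circ$. Its sum of squares is at most $R_n^2-(R_n^\circ)^2=o_p(n^2\omega_n^2)$.
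- The terms $N_2$ and $N_2^\circ$ coincide.
- To $N_3-N_3^\circ$ apply the bound for $N_3$ with the innovations $Z_p-Z_p^\circ$.
- Both $N_4$ and $N_4^\circ$ are $O_p((\omega_n/n)^{1/2})$. Here $e_n^\circ$ is tight by (2.2), because $|Z_p^\circ-EZ_p^\circ|\le|Z_p|+E|Z|$.

Thus $N(w)-N^\circ(w)=o_p(\omega_n\delta^{1/2})$. Since $\sum w_jf(\lambda_j)=O(\delta)$, we obtain
$$N(w)=\sum_jw_j\{I^\circ(\lambda_j)-\omega_nf(\lambda_j)\}+o_p(\omega_n\delta^{1/2}).$$

The process $X^\circ$ has spectral density $\omega_nf$. The cumulant sums of $X^\circ/\Gamma$ are bounded in $n$, since its innovations are bounded and $\sum(1+|m|)|\psi_m|<\infty$. By (6.3), the last sum has mean $O(\Gamma^2/n)=o(\delta^{1/2})$ and variance
$$\omega_n^2\delta\int g^2\,(1+o(1))+O(\Gamma^4/n)\sim\omega_n^2\delta\int g^2 .$$
After division by $\omega_n\delta^{1/2}$, its cumulant of order $\nu\ge3$ is
$$O(\Gamma^{2\nu}\delta^{\nu/2-1})=O\big((\Gamma^2\delta^{1/6})^\nu\big)=o(1).$$
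The sum is therefore asymptotically normal, and the result follows from $\delta=2\pi b^{2k+2}$. □

**LEMMA 6.7.** *In the standard case, if $D_n\to_{\mathscr D}\mathscr N(0,2\pi\int g^2)$ for one $g$ as above, then (2.4) holds.*

PROOF. We may assume $EZ^2=\infty$, so that $D_n^*$ has the same limit as $D_n$. Given $\mathscr S$, represent the values $(Z_p-\bar Z)/S_n^{1/2}$ as a uniform random permutation of numbers $y_1,\dots,y_n$ with $|y_1|\ge\dots\ge|y_n|$. Put $m=\lfloor n^{1/3}\rfloor$ and $\Sigma_n=\sum_{i\le m}y_i^2$.

Let $D_n'$ be the part of $D_n^*$ formed by the products $y_iy_{i'}$ with $i,i'\le m$. By (6.5) with $r=1$, $|a|_1\le Cb^{-1}\log n$. Therefore
$$E|D_n'|\le b^{-k-1}\frac{m|a|_1}{n-1}\le Cb^{k+1}m\log n\to0,$$
because $b^{k+1}\le n^{-3/7}$. So $D_n^*-D_n'$ has the same normal limit. On the other hand, Lemma 6.1 gives
$$E(D_n^*-D_n')^2\le\Big(2\pi\int g^2+o(1)\Big)(1-E\Sigma_n^2).$$
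Fatou's lemma now forces $\Sigma_n\to_p0$.

Since $Z_p^2\le2(Z_p-\bar Z)^2+2\bar Z^2$ and $n\bar Z^2\le R_n$, the $m$ largest $Z_p^2$ sum to at most $(2\Sigma_n+2m/n)R_n=o_p(R_n)$. In particular, $\ell$ is slowly varying and (6.13) applies.

The expected number of $p$ with $|Z_p|>n^{2/5}$ is at most $n^{1/5+o(1)}=o(m)$. Hence
$$\Delta_n^{-1}\sum Z_p^2\,1(|Z_p|\le n^{2/5})\to_p1 .$$
Another application of Fatou's lemma gives $\liminf n\ell(n^{2/5})/\Delta_n\ge1$. Because $\Delta_n\ge n$ eventually, it follows that $\ell(n^{2/5})/\ell(n^{1/2})\to1$. By monotonicity and slow variation, $\ell(x^{5/4})/\ell(x)\to1$. Iterating four times gives (2.4). □

**LEMMA 6.8.** *Under the assumptions of Theorem 2.2, $D_n\to_{\mathscr D}\mathscr N(0,2\pi\kappa^2\int g^2)$.*

PROOF. The function $\ell$ is unbounded and slowly varying. A shift of $Z$ changes $\ell$ only by a factor $1+o(1)$ and leaves $D_n^*$ unchanged, so we may assume $EZ=0$. With $\ell_n=\ell(n^{1/2})$, (6.13) gives $S_n/(n\ell_n)\to_p1$.

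By (6.5) with $r=1$, we have $|a-a^l|_2^2\le Cb^{-1}(l+1)^22^{-l}$. In view of (6.1), it suffices to study
$$(b/n)^{1/2}Q(a^l)/\ell_n$$
for fixed large $l$, and then to let $l\to\infty$.

Put $u(z)=2\log^+|z|/\log n$ and $u^*=(2k+4)/(2k+3)$, so that $n^{u^*}=n/b$. The measure $\Pi_n(du)=E[Z^2;u(Z)\in du]/\ell_n$ satisfies $\Pi_n[0,u]\to u^\beta$. For small $\varepsilon>0$, classify a pair $(Z_p,Z_q)$ by $(u,u')=(u(Z_p),u(Z_q))$, using the sets
$$\mathscr R_\pm=\{\max(u,u')\le1\pm\varepsilon,\ u+u'\le u^*\pm\varepsilon\}.$$

With probability tending to one, no pair with lag in $H_l$ falls outside $\mathscr R_+$. Indeed, $nP(u(Z)>1+\varepsilon)\to0$. Any other pair outside $\mathscr R_+$ has $Z_p^2Z_q^2>n^{u^*+\varepsilon}$. By Markov's inequality for the truncated variables, this has probability $O(\ell_n^2n^{-u^*-\varepsilon})$, and there are only $O(n^{u^*})$ pairs.

By (6.1), the pairs in $\mathscr R_+\setminus\mathscr R_-$ contribute a second moment of at most $C(\Pi_n\times\Pi_n)(\mathscr R_+\setminus\mathscr R_-)$. The upper limit of this bound tends to zero with $\varepsilon$.

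There remains $Q_\Phi(a^l)$, where $\Phi(z,z')=zz'$ on $\mathscr R_-$ and $\Phi=0$ elsewhere. Let $\Phi_1(z)=E\Phi(z,Z)$ and
$$\tilde\Phi(z,z')=\Phi(z,z')-\Phi_1(z)-\Phi_1(z')+E\Phi_1(Z).$$
Then $Q_\Phi(a^l)=Q_{\tilde\Phi}(a^l)$, and $\tilde\Phi$ has conditional mean zero given either argument.

When $u(z)\le1-\varepsilon$, the second argument of $\Phi$ is truncated at a level of at least $n^{(u^*-1)/2}$. Since $EZ=0$, we get $|\Phi_1(z)|\le o(1)|z|\,1(u(z)\le1-\varepsilon)$. Consequently,
$$E\tilde\Phi^2\sim\ell_n^2(\Pi_n\times\Pi_n)(\mathscr R_-),\qquad\tilde\Phi^2\le Cn^{u^*-\varepsilon},\qquad\sup_zE\tilde\Phi(z,Z)^2\le Cn^{1-\varepsilon}\ell_n .$$
The variance of $Q_{\tilde\Phi}(a^l)$ is $\varsigma_n^2=2n|a^l|_2^2E\tilde\Phi^2$, which is of exact order $n\ell_n^2/b$.

In its fourth moment, only multigraphs with no vertex of degree one contribute. Two disjoint double edges give $3\varsigma_n^4(1+o(1))$. By the Cauchy–Schwarz inequality, the other contributions are bounded as follows.

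- Quadruple edges give $O(nb^{-1}n^{u^*-\varepsilon}\ell_n^2)$.
- Adjacent double edges, and triangles with one double edge, give $O(nb^{-2}n^{1-\varepsilon}\ell_n^3)$.
- Four-cycles give $O(nb^{-3}\ell_n^4)$.

Each of these is $o(\varsigma_n^4)$. Moreover, the terms containing any one index carry a fraction $2/n$ of the variance. By Theorem 2.1 of de Jong (1987), a degenerate quadratic form is asymptotically normal when this fraction tends to zero and its standardized fourth moment tends to 3.

Now let $\varepsilon\to0$ and then $l\to\infty$. The limit of $(\Pi_n\times\Pi_n)(\mathscr R_-)$ tends to $\kappa^2$, and (6.10) identifies the variance. □

**LEMMA 6.9.** *In the stable case let $\varphi(x)=\sum_ic_ix\hat K(s_ix)$. Then*
$$\Big(\frac{Q(a)}{M_n},\frac{R_n}{A_n^2}\Big)\to_{\mathscr D}\Big(2\{(1-1/\varrho)c_\alpha m_\alpha(\theta)\}^{1/\alpha}\int_0^\infty\varphi\,dW_\alpha,\ \Lambda\Big).$$

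PROOF. By (6.5), Lemma 6.3 and Theorem 4.2 of Billingsley (1968), it suffices to treat $a^l$ for fixed $l$, with the integral restricted to $[0,2^l]$.

Let $\vartheta$ be uniformly distributed on the closed subgroup of the circle generated by $\theta$. Its law is symmetric. For continuous $F$ that is $2\pi$-periodic in its second argument, equidistribution gives
$$b\sum_{0<h\le2^l/b}F(hb,h\theta)\to\int_0^{2^l}EF(x,\vartheta)\,dx .\tag{6.14}$$
Since $\int g(y)e^{ixy}dy=i\varphi(x)$, a Riemann sum approximation yields
$$a_h=-\varphi(hb)\sin h\theta+o(1)\qquad\text{uniformly for }0<h\le2^l/b.$$
By (6.14) the average over $H_l$ tends to zero, so the same formula holds for $a_h^l$.

*Truncation.* Fix $0<\varepsilon<1$. By (6.1) and (6.4), the products with $|Z_pZ_q|\le\varepsilon M_n$ contribute to $Q(a^l)/M_n$ a term with second moment $O(\varepsilon^{2-\alpha})$. The terms with $|Z_p|\le\varepsilon A_n$ contribute to $R_n/A_n^2$ a term with mean $O(\varepsilon^{2-\alpha})$. We discard both, and let $\varepsilon\to0$ at the end.

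For any $A>1$, the probability that some remaining product has a factor exceeding $A_n$ in absolute value is at most
$$nP(|Z|>AA_n)+C\frac n{bM_n^\alpha}E[|Z|^\alpha;A_n<|Z|\le AA_n]\le CA^{-\alpha}+\frac{C_A}{\log n}.$$
This probability therefore tends to zero. So we need only consider, for real $z$, the sum of the variables
$$T_{p,h}=\frac{2a_h^lZ_pZ_{p+h}}{M_n}1_{\mathscr E_{p,h}}\quad(0<h\le2^l/b),\qquad T_p=\frac{zZ_p^2}{A_n^2}1(|Z_p|>\varepsilon A_n),$$
where
$$\mathscr E_{p,h}=\{|Z_pZ_{p+h}|>\varepsilon M_n,\ \max(|Z_p|,|Z_{p+h}|)\le A_n\}.$$

*Asymptotic independence.* Enumerate these variables as $T_\iota$, and write $\iota\sim\iota'$ if $\iota\ne\iota'$ and the two involve a common innovation. As in the Chen–Stein method [Arratia, Goldstein and Gordon (1989)],
$$\Big|Ee^{i\sum T_\iota}-\prod Ee^{iT_\iota}\Big|\le4\sum_{\iota\sim\iota'}\{P(T_\iota\ne0,T_{\iota'}\ne0)+P(T_\iota\ne0)P(T_{\iota'}\ne0)\}.\tag{6.15}$$
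To see this, telescope the left side into covariances of $e^{iT_\iota}-1$ with $\exp(i\sum_{\iota'<\iota}T_{\iota'})$. Deleting the neighbors of $\iota$ from the latter makes the covariance zero, and changes that factor by at most $2\sum_{\iota'\sim\iota}1(T_{\iota'}\ne0)$.

There are $O(n/b^2)$ neighboring pairs of events $\mathscr E_{p,h}$. Conditioning on the common innovation bounds each joint probability by
$$CM_n^{-2\alpha}E[|Z|^{2\alpha};|Z|\le A_n]\le CnM_n^{-2\alpha},$$
for a total of $O(\log^{-2}n)$.

There are $O(n/b)$ neighboring pairs of mixed type. Each has joint probability at most
$$CM_n^{-\alpha}E[|Z|^\alpha;\varepsilon A_n<|Z|\le A_n]\le CM_n^{-\alpha},$$
for a total of $O(1/\log n)$.

Finally, $P(\mathscr E_{p,h})=O(b/n)$ and $P(T_p\ne0)=O(1/n)$, so the product terms in (6.15) sum to $O(1/n)$, and $\sum P(T_\iota\ne0)^2\to0$. Hence
$$Ee^{i\sum T_\iota}=\exp\Big\{\sum E(e^{iT_\iota}-1)\Big\}+o(1).$$

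*The exponent.* The variables $T_p$ contribute, in the limit,
$$\int_\varepsilon^\infty(e^{izy^2}-1)\,\alpha y^{-\alpha-1}dy .$$
As $\varepsilon\to0$, this tends to $\log Ee^{iz\Lambda}$.

For the other variables, let $y=xM_n$ with $x>0$ fixed. Then $y/A_n\to\infty$ and $A_n^2/y\to\infty$. Conditioning on $Z_0$ gives
$$\begin{aligned}P\big(|Z_0Z_1|>y,\ \max(|Z_0|,|Z_1|)\le A_n\big)&=(1+o(1))\,y^{-\alpha}E[|Z|^\alpha;y/A_n<|Z|\le A_n]+O(y^{-\alpha})\\&\sim y^{-\alpha}\,\alpha\log(A_n^2/y)\sim(1-1/\varrho)\,x^{-\alpha}\,b/n .\end{aligned}$$
Let $\Pi_n$ now denote $n/b$ times the law of $Z_0Z_1/M_n$ restricted to $\mathscr E_{0,1}$. Its image under $y\mapsto|y|$ converges weakly to the measure $(1-1/\varrho)\alpha y^{-\alpha-1}dy$ on $(\varepsilon,\infty)$. We have
$$\sum_{p,h}E(e^{iT_{p,h}}-1)=\int b\sum_{0<h\le2^l/b}(e^{2ia_h^ly}-1)\,\Pi_n(dy).$$
The integrand is bounded. By (6.14) and the symmetry of $\vartheta$, it converges locally uniformly to the even function
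$$y\mapsto\int_0^{2^l}E[\cos(2y\varphi(x)\sin\vartheta)-1]\,dx .$$
Letting $n\to\infty$ and then $\varepsilon\to0$, we obtain the exponent
$$-2^\alpha(1-1/\varrho)\,c_\alpha m_\alpha(\theta)\int_0^{2^l}|\varphi|^\alpha .$$
Since $z$ and the $c_i$ are arbitrary, this identifies the joint limit, including the independence of its components. □

PROOF OF THEOREMS 2.1–2.3. We have
$$\zeta_n(s,t)=\frac{v_n}{\hat c}\int_0^t\frac{\gamma_n}{v_n}\hat f'(\theta+t'b^k,s)\,dt'.$$
Apply Lemma 6.5 with $x=t'b^{k-1}$, which tends to zero. Since $\gamma_nP_\theta'(t'b^k)\to t'f''(\theta)$ and $\hat c/v_n\to_p1$, we obtain
$$\zeta_n=\zeta^{\xi_n}+o_p(1)\qquad\text{uniformly,}$$
with $\xi_n$ tight. So $\zeta_n$ is tight, and its limit points are determined by the finite-dimensional limits of $\xi_n$.

By the Cramér–Wold device, Lemmas 6.6 and 6.7 prove Theorem 2.1(b). The moment assertions in (a) follow from Lemma 6.6 if $EZ^2<\infty$. Otherwise they follow from (6.11), (6.12), uniform integrability and Fatou's lemma. Lemma 6.8 proves Theorem 2.2.

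In the stable case, $D_n^*=(Q(a)/M_n)/(S_n/A_n^2)$, and both $S_n/R_n$ and $n\hat c/R_n$ tend to one in probability. Thus (6.11) and Lemma 6.9 prove Theorem 2.3. □

PROOF OF THEOREM 3.1. The first part of (3.1) has just been shown. For the second, choose a grid $\mathscr M_n\subset\Theta$ of $O(1/b)$ points such that each $\lambda\in\Theta$ equals $\mu+bx$ with $\mu\in\mathscr M_n$ and $|x|\le1$. By (6.8),
$$\frac{\hat f(\lambda,s)}{v_n}-f(\lambda)=f(\lambda)G_\mu(\bar K_s(x-\cdot))+\delta\sum_j\bar K_s(x-x_j)\{f(\lambda_j)-f(\lambda)\}J_j .$$
By Lemma 6.4, the first term is uniformly $O_p(b^{k+1/2})=o_p(b^2)$. The same lemma bounds the local sums $\delta\sum\chi(x_j)J_j$ by a constant, uniformly over the grid, with probability tending to one.

Also $|f'(\lambda)|\le C|\lambda-\theta|$. Thus, with probability tending to one,
$$|\hat f(\lambda,s)/v_n-f(\lambda)|\le Cb(|\lambda-\theta|+b)\qquad\text{for all }\lambda\in\Theta,\ s\in[\sigma_1,\sigma_2].\tag{6.16}$$
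By (F2), $f(\theta)-f(\lambda)\ge c(\lambda-\theta)^2$ on $\Theta$. On the event (6.16) it follows that $|\hat\theta(s)-\theta|\le L_0b$ for all $s$, with a constant $L_0$.

The maximizer is then interior, so $\hat f'(\hat\theta(s),s)=0$. Insert $x=(\hat\theta(s)-\theta)/b$ in (6.9). Since $P_\theta'(y)=f''(\theta)y(1+O(y))$, we first get $\sup_s|\hat\theta(s)-\theta|=O_p(b^k)$. Therefore $x\to_p0$ uniformly in $s$, and tightness allows us to replace $\xi_n(s,x)$ by $\xi_n(s)$. Solving for $\hat\theta(s)$ gives (3.1). □

PROOF OF THEOREM 4.1. By Theorem 3.1 and (6.16), $\hat f(\hat\theta(1),1)/v_n\to_pf(\theta)$. Since $\tilde b/b\to\infty$, we also have $|\hat\theta(1)-\theta|\le\tilde b$ with probability tending to one.

Now form $\delta$, $x_j$ and $G_\theta$ with $\tilde b$ in place of $b$. Let $K^*$ be the convolution of $\tilde K$ with the uniform density on $[-\delta/2,\delta/2]$, and put $g(y)=K^*(x-y)P_\theta(\tilde by)$. As in Lemma 6.5, uniformly for $|x|\le1$,
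$$\hat f^{(k+1)}(\theta+\tilde bx)/v_n=\tilde b^{-k-1}\Big\{\int g+O(\delta)+G_\theta(g)\Big\}+o_p(1).$$
The moment conditions on $\tilde K$ give $\int g=\tilde b^{k+1}f^{(k+1)}(\theta)$. By Lemma 6.4(i), $G_\theta(g)=O_p((n\tilde b)^{-1/2})$ uniformly. Both this term and $\delta$ are $o_p(\tilde b^{k+1})$.

Hence $\hat f^{(k+1)}(\hat\theta(1))/v_n\to_pf^{(k+1)}(\theta)$. The factor $v_n$ cancels in $\hat s$, which proves the theorem. □
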